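# Designs for binary responses with random block effects via uniform information matrix approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal design for the logistic random intercept model requires an information matrix that has no closed form. Waite & Woods (2015) approximated its ingredients for a large block variance $\sigma^2$, assuming that any two linear predictors in a block either merge or separate at rate $\sigma$. We give a closed-form approximation of each order $K$ that needs no such assumption. Its relative error is bounded explicitly for every outcome probability, for every first derivative and, in the Loewner order, for the information matrix itself. The error is $O(\sigma^{-2K})$ uniformly over predictors of size $O(\sigma)$, and for each fixed $\sigma$ it decreases faster than exponentially in $K$. The resulting designs therefore have guaranteed efficiency. We also find the limit of the $D$-optimal design problem as $\sigma\to\infty$, exactly for the logit link and up to explicit constants for other links. With more than two parameters, efficient designs must put different treatments with equal linear predictors in the same block. For an open set of parameter values, designs from attenuation-adjusted marginal models have efficiency tending to zero.

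*Key words:* Binary response; Blocked experiment; $D$-optimality; Generalized linear mixed model; Logistic-normal integral; Strong dependence.

## 1 Introduction

Experiments with a binary response are often run in blocks, with differences between blocks described by a random intercept. For blocks of size $m$, the information matrix is then a sum of $2^m$ ratios of intractable integrals. Designs are usually chosen with a surrogate derived from quasi-likelihood or estimating equations (for example, Woods & van de Ven, 2011; Watson & Pan, 2023). Precise asymptotic forms for the true matrix are known when the blocks are large (Jiang et al., 2022).

For small blocks with strong dependence, the closest work is that of Waite & Woods (2015). They expanded the likelihood and its derivatives as the block variance grows, and found numerically that designs from marginal models can lose much of their efficiency in this regime. To our knowledge their theorems have not since been sharpened. Those theorems cover only certain configurations of the linear predictors, and do not bound the efficiency of the designs they produce.

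We replace their three theorems by relative error bounds, of arbitrarily high order, that hold for all configurations (Section 4). We then determine how optimal designs behave under strong dependence, and this part also covers other links, an extension that Waite & Woods proposed (Section 5). Section 6 gives two examples.

## 2 Preliminaries

### 2.1 Model and information matrix

A block $\zeta=(x_1,\ldots,x_m)\in\mathcal X^m$ has linear predictors $\eta_j=f^{\mathrm T}(x_j)\beta$, with $\beta\in\mathbb R^p$, and model matrix $F=[f(x_1),\ldots,f(x_m)]^{\mathrm T}$. Its random effect $u\sim N(0,\sigma^2)$ has density $\phi_\sigma$, with $\sigma>0$ known. We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

Given $u$, the responses $y_j$ are independent Bernoulli variables with means $h_j=h(\eta_j+u)$. Except in Section 5 and Appendix 3, $h(v)=e^v/(1+e^v)$. The outcome $Y=(y_1,\ldots,y_m)^{\mathrm T}$ has probability

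$$
P(Y)=\int P(Y\mid u)\,\phi_\sigma(u)\,du,\qquad P(Y\mid u)=\prod_{j=1}^m h_j^{y_j}(1-h_j)^{1-y_j}. \tag{1}
$$

With $\nabla$ denoting the gradient in $\eta$, the information matrix of the block is

$$
M(\zeta)=F^{\mathrm T}\mathcal QF,\qquad \mathcal Q=\sum_{Y\in\{0,1\}^m}\frac{\nabla P(Y)\,\nabla P(Y)^{\mathrm T}}{P(Y)}. \tag{2}
$$

### 2.2 Optimality criteria

A design $\xi$ puts weights $w_k$, summing to one, on finitely many blocks $\zeta_k$, and $M(\xi)=\sum_kw_kM(\zeta_k)$. Its local efficiency is
$$\operatorname{eff}(\xi)=\{|M(\xi)|/\sup\nolimits_{\xi'}|M(\xi')|\}^{1/p}.$$
Given a prior distribution, let $\psi(\xi)=E\log|M(\xi)|$ (Chaloner & Larntz, 1989). The Bayes efficiency is $\exp[\{\psi(\xi)-\sup_{\xi'}\psi(\xi')\}/p]$. We write $\preceq$ for the Loewner order.

## 3 Existing approximations

### 3.1 Marginal models

The attenuated parameters of Zeger et al. (1988) are $\beta_{\rm att}=\beta(1+c^2\sigma^2)^{-1/2}$, where $c=16\sqrt3/(15\pi)$. Let $W$ be diagonal with entries $h'\{f^{\mathrm T}(x_j)\beta_{\rm att}\}$, and let $R(\rho)=(1-\rho)I+\rho11^{\mathrm T}$ with $0\le\rho<1$. The adjusted marginal quasi-likelihood and adjusted estimating equation approximations of Waite & Woods (2015) replace $\mathcal Q$ by, respectively,

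$$
(W^{-1}+\sigma^211^{\mathrm T})^{-1},\qquad W^{1/2}R(\rho)^{-1}W^{1/2}. \tag{3}
$$

### 3.2 Asymptotic outcome-enumeration

Waite & Woods (2015, §4.1) let $\sigma\to\infty$ with $\beta_{\rm att}$ fixed, and require each difference $\eta_l-\eta_j$ either to vanish or to grow like $\sigma$. Let $\Delta$ be the largest vanishing difference.

Their Theorem 1 approximates $P(Y)$ for outcomes ordered like the predictors. The additive error is $O(\sigma^{-1})$, or $O(\Delta/\sigma+\sigma^{-2})$ if a group of merging predictors contains both responses. Their Theorem 2 approximates the derivatives with additive error $O(\Delta^2/\sigma+\sigma^{-3})$. Their Theorem 3 bounds the order of each term in (2).

Intermediate differences, such as those of order one, are not covered. In applications, a heuristic rule sorts the differences into the two types, and the resulting objective function is discontinuous.

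### 3.3 The logistic-normal integral

The marginal mean $H(v)=E\{h(v+u)\}$ can be computed by quadrature (Crouch & Spiegelman, 1990), normal mixtures (Monahan & Stefanski, 1992; Li, 2026) or theta-type series (Pirjol, 2013, 2026). It is known that logistic-normal likelihoods reduce to $H$ and its derivatives; see Pirjol (2026) and Holmes et al. (2026). In the present model, with $a_j=e^{\eta_j}$ distinct and $s=\sum_jy_j$, partial fractions give

$$
P(Y)=e^{\eta^{\mathrm T}Y}\Bigg\{\mathbb I(s=0)+(-1)^{s-1}\sum_{j=1}^m\frac{a_j^{m-s-1}H(\eta_j)}{\prod_{l\ne j}(a_j-a_l)}\Bigg\}; \tag{4}
$$

see Appendix 2. The sum is a divided difference, so it extends smoothly to tied predictors.

A bound on the error in $H$ does not by itself control (4), because the coefficients become unbounded as predictors approach each other. It says even less about (2), in which some denominators are exponentially small.

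## 4 Uniform approximations for the logistic random intercept model

Define $\mu_k$ by $\pi z/\sin\pi z=\sum_{k\ge0}\mu_kz^{2k}$. For an integer $K\ge1$, let $\lambda_1,\ldots,\lambda_{K-1}$ solve the Vandermonde system

$$
\sum_{n=1}^{K-1}\lambda_nn^{-2k}=\mu_k\qquad(k=1,\ldots,K-1), \tag{5}
$$

and put

$$
H_K(v)=\Phi\Big(\frac v\sigma\Big)+\frac12\sum_{n=1}^{K-1}\lambda_ne^{n^2\sigma^2/2}\Big\{e^{nv}\Phi\Big(-n\sigma-\frac v\sigma\Big)-e^{-nv}\Phi\Big(-n\sigma+\frac v\sigma\Big)\Big\}.
$$

Terms of this form also arise from the geometric series for $h$, as in Holmes et al. (2026). The weights (5) are different. They define a Padé-type approximant with prescribed poles, in the sense of Brezinski (1980), to the logistic characteristic function.

**Definition 1.** The approximation $P_K(Y)$ is (4) with $H_K$ in place of $H$, extended by continuity to tied predictors. The matrices $\mathcal Q_K$ and $M_K$ are given by (2) with $P_K$ in place of $P$.

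For example, if $m=2$ and $Y=(1,0)^{\mathrm T}$, then

$$
P_1(Y)=\frac{\Phi(\eta_1/\sigma)-\Phi(\eta_2/\sigma)}{1-e^{\eta_2-\eta_1}}.
$$

This is close to a difference of normal probabilities when $\eta_1\gg\eta_2$, and equals $\phi(\eta_1/\sigma)/\sigma$ at a tie. It thus joins the two cases in Theorem 1 of Waite & Woods.

Our error bounds are expressed through

$$
L=1+(2K+1)^{1/2}+\frac{\max_j|\eta_j|+\log m+\pi}{\sigma},
$$

$$
\epsilon_K=\binom{2K}{K}e^{\pi^2/(2\sigma^2)}\Big(\frac{L}{K\sigma}\Big)^{2K},\qquad \delta_K=L\epsilon_K. \tag{6}
$$

Theorems 1–3 are our main results. They hold for all $K\ge1$, $m\ge1$, $\sigma>0$ and $\eta\in\mathbb R^m$.

**Theorem 1 (Relative error of the likelihood).** *For every outcome $Y$,*
$$|P_K(Y)-P(Y)|\le\epsilon_KP(Y).$$

**Theorem 2 (Relative error of the derivatives).** *For every outcome $Y$ and every $j$,*

$$
\left|\frac{\partial P_K(Y)}{\partial\eta_j}-\frac{\partial P(Y)}{\partial\eta_j}\right|\le\epsilon_K\left|\frac{\partial P(Y)}{\partial\eta_j}\right|.
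$$

**Theorem 3 (Relative error of the information matrix).** *If $\delta_K<1$, then every $P_K(Y)$ is positive and*

$$
(1-\delta_K)^2\,\mathcal Q\preceq\mathcal Q_K\preceq(1-\delta_K)^{-2}\,\mathcal Q.
$$

**Corollary 1.** *Suppose that $\delta_K\le\delta<1$ for all blocks in $\mathcal X^m$. Then any design that maximizes $|M_K(\xi)|$ has local efficiency at least $(1-\delta)^4$. If the bound on $\delta_K$ holds throughout the support of the prior, any design that maximizes $E\log|M_K(\xi)|$ has Bayes efficiency at least $(1-\delta)^4$.*

The proofs are in Appendix 2. If $K$ is fixed and $\max_j|\eta_j|+\log m=O(\sigma)$, then $\epsilon_K$ and $\delta_K$ are $O(\sigma^{-2K})$. This exponent cannot be improved in Theorem 1, even for $m=1$. The setting of Section 3.2 is a special case, and Table 1 compares the results there. If instead $\sigma$, $m$ and $\eta$ are fixed, then $\delta_K\le\exp\{-K\log K+O(K)\}$. The approximations therefore converge at every value of the variance.

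*Table 1. Errors under the assumptions of Section 3.2.*

| Quantity | Waite & Woods (2015) | Order $K$ |
|---|---|---|
| Likelihood, first case (additive) | $O(\sigma^{-1})$ | $O(\sigma^{-2K})$ |
| Likelihood, second case (additive) | $O(\Delta/\sigma+\sigma^{-2})$ | $O(\sigma^{-2K-1})$ |
| Derivatives (additive) | $O(\Delta^2/\sigma+\sigma^{-3})$ | $O(\sigma^{-2K-1})$ |
| Information matrix (relative) | no bound | $O(\sigma^{-2K})$ |

Theorem 3 needs more than Theorems 1 and 2. Derivatives in different coordinates can nearly cancel, and $\mathcal Q$ can have eigenvalues of orders $\sigma^{-1}$ and $\sigma^{-2}$ at the same time. The proof uses the fact that $\mathcal Q$ is a weighted graph Laplacian plus a positive diagonal matrix.

The matrix $\mathcal Q_K$ is smooth in $\eta$ wherever $\delta_K<1$. It can be evaluated without enumerating the outcomes; see Appendix 1.

## 5 Optimal designs under strong dependence

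We now fix $m$, let $\sigma\to\infty$ and allow other links.

**Assumption 1.** The region $\mathcal X$ is compact, and $f$ is continuous with first component 1. The vector $\beta_{\rm att}$ is fixed and is not a multiple of $(1,0,\ldots,0)^{\mathrm T}$.

**Assumption 2.** The inverse link $h$ is a distribution function with $0<h<1$ and a bounded continuous derivative. With $\omega=(h')^2/\{h(1-h)\}$, both $h(1-h)$ and $(1+v^2)\,\omega(v)$ are integrable.

Put
$$\kappa_-=\Big\{\int h(1-h)\Big\}^{-1},\qquad \kappa_+=\int\omega.$$
The logit, probit and complementary log-log links all satisfy Assumption 2. For the logit link, $\kappa_-=\kappa_+=1$. For the complementary log-log link, $\kappa_-=1/\log2$ and $\kappa_+=\pi^2/6$.

Let $t(x)=cf^{\mathrm T}(x)\beta_{\rm att}$, so that $\eta_j/\sigma\to t_j=t(x_j)$. A fixed nonsingular linear transformation of $f$ leaves efficiencies unchanged. We may therefore take
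$$f(x)=\{1,\ t(x),\ g^{\mathrm T}(x)\}^{\mathrm T},\qquad g(x)\in\mathbb R^{p-2}.$$

**Definition 2.** Units $j$ and $l$ of a block are *tied* if $t_j=t_l$. Let $\bar g_j$ be the mean of $g(x_l)$ over the units tied with $j$, including $j$ itself. Let $\tau_1<\cdots<\tau_J$ be the distinct values among the $t_j$, with $\tau_0=-\infty$ and $\tau_{J+1}=\infty$. Put $\chi_i=\phi(\tau_i)(1,\tau_i)^{\mathrm T}$, with $\chi_0=\chi_{J+1}=0$. Define

$$
A(\zeta)=\sum_{i=0}^J\frac{(\chi_{i+1}-\chi_i)(\chi_{i+1}-\chi_i)^{\mathrm T}}{\Phi(\tau_{i+1})-\Phi(\tau_i)},\qquad
B(\zeta)=\sum_{j=1}^m\phi(t_j)\{g(x_j)-\bar g_j\}\{g(x_j)-\bar g_j\}^{\mathrm T}.
$$

Let $A(\xi)$ and $B(\xi)$ be the weighted sums over the blocks of $\xi$. The *limiting criterion* is $\Psi(\xi)=|A(\xi)|\,|B(\xi)|$, where $|B|=1$ if $p=2$.

The matrix $A$ is the classical information on location and scale in a grouped normal observation (Kulldorff, 1961). Neither $A$ nor $B$ depends on the link.

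**Theorem 4 (Limit of the $D$-criterion).** *Let Assumptions 1 and 2 hold, and let $\sigma\to\infty$.*

*(i) For every fixed design $\xi$,*

$$
\kappa_-^{p-2}\Psi(\xi)\le\liminf\sigma^{p+2}|M(\xi)|\le\limsup\sigma^{p+2}|M(\xi)|\le\kappa_+^{p-2}\Psi(\xi).
$$

*(ii) If $\xi$ is fixed and $B(\xi)$ has rank $d$, then $|M(\xi)|=O(\sigma^{d-2p})$.*

*(iii) The criterion $\Psi$ attains a maximum $\Psi^*$, and*
$$\limsup\sigma^{p+2}\sup\nolimits_\xi|M(\xi)|\le\kappa_+^{p-2}\Psi^*.$$

**Corollary 2.** *Suppose in addition that $\Psi^*>0$.*

*(i) For the logit link, $\operatorname{eff}(\xi)\to\{\Psi(\xi)/\Psi^*\}^{1/p}$ for every fixed $\xi$. Every limit point of locally $D$-optimal designs with a bounded number of support blocks maximizes $\Psi$.*

*(ii) For any link satisfying Assumption 2, a maximizer $\xi$ of $\Psi$ has $\liminf\operatorname{eff}(\xi)\ge(\kappa_-/\kappa_+)^{1-2/p}$.*

*(iii) For any such link, a fixed design with $\operatorname{rank}B(\xi)=d$ has $\operatorname{eff}(\xi)=O\{\sigma^{-(p-2-d)/p}\}$.*

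The proofs are in Appendix 3. The condition $\Psi^*>0$ holds if $m\ge2$, $t$ is not constant, and the differences $g(x)-g(x')$ with $t(x)=t(x')$ span $\mathbb R^{p-2}$. To see this, note that one block with two distinct values of $t$ makes $A$ nonsingular, and that finitely many tied blocks $(x,x',\ldots,x')$ make $B$ nonsingular. In particular, the condition holds for first-order models on a cube when $m\ge2$.

Thus a tie between different treatments supplies information of order $\sigma^{-1}$, while all other information in a fixed block is $O(\sigma^{-2})$. A block whose only ties are exact replicates has $B=0$, and a replicate adds no cut point to $A$. This agrees with the numerical finding of Waite & Woods (2015, §5.2) that replication within blocks accompanies low efficiency.

## 6 Examples

### 6.1 Example 1: guaranteed efficiency

Take the first-order logistic model on $[-1,1]^2$, with $m=4$, $\sigma^2=50$ and $\beta_{\rm att}=(1,2,3)^{\mathrm T}$. Waite & Woods (2015, Table 1) report computed efficiencies of 73.5% for adjusted marginal quasi-likelihood and 98.3% for asymptotic outcome-enumeration.

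Here $|\eta_j|\le25.7$ throughout the design region, and (6) gives $\delta_5<1.8\times10^{-3}$ and $\delta_6<7\times10^{-5}$. By Corollary 1, every maximizer of $|M_5|$ is at least 99.2% efficient, and every maximizer of $|M_6|$ is at least 99.97% efficient.

### 6.2 Example 2: failure of the marginal approximations

**Proposition 1.** *Take the first-order logistic model on $[-1,1]^q$, with $q\ge2$ and $m\ge2$. Fix $\rho$ and the intercept in $\beta_{\rm att}$. Suppose that the slopes in $\beta_{\rm att}$ are fixed, are sufficiently small, and give distinct linear predictors at the $2^q$ vertices. Then, as $\sigma\to\infty$, all designs that are locally $D$-optimal under either approximation in (3) have efficiency $O\{\sigma^{-(q-1)/(q+1)}\}$.*

The proof, in Appendix 3, shows that both approximations use only the vertices, and so create no ties between different treatments.

## 7 Discussion

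For the logistic random intercept model, the information matrix can be approximated in closed form to any relative accuracy, whatever the spacing of the predictors. The bounds are most useful for large $\sigma$. They refer to exact arithmetic, and near a tie the divided difference in (4) should be evaluated with extra precision or by Taylor expansion. We have not compared running times with quadrature.

The closed forms are specific to the logit link. For other links, Theorem 4 gives the exact order of the optimal determinant when $\Psi^*>0$, but only bounds its constant. The ties required by Corollary 2 depend on $\beta_{\rm att}$, so that result concerns local optimality. When the parameters are uncertain, Corollary 1 supports the use of $M_K$ in a pseudo-Bayesian criterion.

## Appendix 1: Evaluation of $\mathcal Q_K$ without enumeration

Suppose that the predictors are distinct, and write $P_K(Y)=e^{\eta^{\mathrm T}Y}R_s$ as in (4). Let $e_s$ be the $s$th elementary symmetric polynomial in $a_1,\ldots,a_m$. We group the outcomes by $s$, as is standard for the Rasch model (Thissen, 1982). Since $\nabla\log P_K(Y)=Y+\nabla R_s/R_s$,

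$$
\mathcal Q_K=\Gamma+\sum_{s=0}^m\Big(\nabla e_s\nabla R_s^{\mathrm T}+\nabla R_s\nabla e_s^{\mathrm T}+\frac{e_s}{R_s}\nabla R_s\nabla R_s^{\mathrm T}\Big),\qquad \Gamma=\sum_YP_K(Y)YY^{\mathrm T}.
$$

By (A2) below, the entries of $\Gamma$ are values of $P_K$ for blocks of size one and two:

$$
\Gamma_{jj}=H_K(\eta_j),\qquad \Gamma_{jl}=\frac{a_jH_K(\eta_l)-a_lH_K(\eta_j)}{a_j-a_l}.
$$

The $e_s$ are the coefficients of $\prod_l(1+a_lz)$, and the $\partial e_s/\partial\eta_j$ are those of $a_jz\prod_{l\ne j}(1+a_lz)$. Given the $\lambda_n$, the calculation therefore takes $m(2K-1)$ evaluations of $\Phi$ and $O(m^3+mK)$ elementary operations, for any $\sigma$.

## Appendix 2: Proofs for Section 4

We first verify (4). With $z=e^u$, we have $P(Y\mid u)=e^{\eta^{\mathrm T}Y}z^s/\prod_l(1+a_lz)$. This rational function is bounded at infinity and has simple poles at $-1/a_j$. Comparing residues, and the values at $z=0$, gives

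$$
P(Y\mid u)=e^{\eta^{\mathrm T}Y}\Bigg\{\mathbb I(s=0)+(-1)^{s-1}\sum_{j}\frac{a_j^{m-s-1}h_j}{\prod_{l\ne j}(a_j-a_l)}\Bigg\}. \tag{A1}
$$

Integration against $\phi_\sigma$ yields (4).

The key step is to show that replacing $H$ by $H_K$ amounts to perturbing the random effect density. The perturbed density may be negative in places.

**Lemma 1.** *There are a constant $0<C_K\le\binom{2K}{K}K^{-2K}$ and a symmetric random variable $T\in[-\pi,\pi]$, both depending only on $K$, such that the real function*

$$
r(u)=-C_K\,E\{\phi_\sigma^{(2K)}(u+iT)\}/\phi_\sigma(u)
$$

*satisfies, for all $m$, $\eta$ and $Y$,*

$$
P_K(Y)=\int P(Y\mid u)\{1+r(u)\}\phi_\sigma(u)\,du. \tag{A2}
$$

*Proof.* For $n\ge1$, put

$$
\Pi_n(x)=\prod_{k\ge n}\Big(1-\frac{x}{k^2}\Big),\qquad \frac1{\Pi_n(x)}=\sum_{k\ge0}c_{n,k}x^k\quad(|x|<n^2),\qquad S_n(x)=\sum_{k<K}c_{n,k}x^k.
$$

All the $c_{n,k}$ are positive, and $c_{1,k}=\mu_k$ by Euler's product for the sine. The logistic density $h'$ has Fourier transform $\pi\nu/\sinh\pi\nu=1/\Pi_1(-\nu^2)$.

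The function $H_K'$ is the convolution of $\phi_\sigma$ with a signed measure. This measure has mass $1-\sum_n\lambda_n$ at zero, together with the density $\sum_n\lambda_nne^{-n|v|}/2$. Hence $H_K'$ has Fourier transform $e^{-\sigma^2\nu^2/2}\Lambda(-\nu^2)$, where
$$\Lambda(x)=1+\sum_{n<K}\frac{\lambda_nx}{n^2-x}.$$
By (5), $\Lambda(x)=1/\Pi_1(x)+O(x^K)$. The product $\Lambda(x)\prod_{n<K}(1-x/n^2)$ is a polynomial of degree less than $K$, so it equals $S_K(x)$. Thus $\Lambda\Pi_1=\Pi_KS_K$.

From $c_{n,k}=c_{n+1,k}+n^{-2}c_{n,k-1}$ we obtain

$$
(1-x/n^2)S_n(x)=S_{n+1}(x)-(c_{n,K}-c_{n+1,K})x^K.
$$

Multiply by $\Pi_{n+1}(x)$ and sum over $n\ge K$. Since $\Pi_nS_n\to1$,

$$
\Lambda(x)\Pi_1(x)=1-x^K\sum_{n\ge K}(c_{n,K}-c_{n+1,K})\,\Pi_{n+1}(x). \tag{A3}
$$

The coefficients in this sum are positive. Their total is

$$
C_K=c_{K,K}=K^{-2K}\sum_{k=0}^Kc_{K+1,k}K^{2k}\le K^{-2K}\prod_{k>K}\frac{k^2}{k^2-K^2}=\binom{2K}{K}K^{-2K}.
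$$

Next let $J_n(\nu)=\int_{-\pi}^{\pi}e^{\nu v}\cos^{2n}(v/2)\,dv$. Two integrations by parts give
$$(n^2+\nu^2)J_n(\nu)=n(n-\tfrac12)J_{n-1}(\nu)\qquad(n\ge1).$$
As $J_0(\nu)/J_0(0)=\Pi_1(-\nu^2)$, induction gives the classical identity $J_n(\nu)/J_n(0)=\Pi_{n+1}(-\nu^2)$.

Let $T$ follow the mixture of the densities $\cos^{2n}(v/2)/J_n(0)$ on $[-\pi,\pi]$, with weights $(c_{n,K}-c_{n+1,K})/C_K$ for $n\ge K$. Then (A3) becomes

$$
\Lambda(-\nu^2)\Pi_1(-\nu^2)=1-C_K(-\nu^2)^KE(e^{\nu T}).
$$

For real $v$, the function $u\mapsto\phi_\sigma^{(2K)}(u+iv)$ has Fourier transform $(-\nu^2)^Ke^{\nu v}e^{-\sigma^2\nu^2/2}$. Therefore $(1+r)\phi_\sigma$ has transform $e^{-\sigma^2\nu^2/2}\Lambda(-\nu^2)\Pi_1(-\nu^2)$. It follows that $(1+r)\phi_\sigma$ is real and even, has integral one, and gives $H_K'$ when convolved with $h'$. Integrating from $-\infty$,

$$
H_K(v)=\int h(v+u)\{1+r(u)\}\phi_\sigma(u)\,du.
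$$

Now integrate (A1) against $(1+r)\phi_\sigma$. This proves (A2) for distinct predictors, and continuity extends it to ties. ∎

**Lemma 2.** *Let $\ell(u)$ be positive, bounded and smooth, with*

$$
-\sum_lh_l\le(\log\ell)'\le\sum_l(1-h_l).
$$

*Let $E_\ell$ denote expectation under the density proportional to $\ell\phi_\sigma$. Then*

$$
E_\ell|r(u)|\le\epsilon_K,\qquad \sigma^2E_\ell\{r'(u)^2\}\le(L-1)^2\epsilon_K^2.
$$

*Proof.* Write the density of $X=u/\sigma$ as $e^{-V}$, so that $V'(x)=x-\sigma(\log\ell)'(\sigma x)$. Put
$$x_0=1+(\max_j|\eta_j|+\log m)/\sigma.$$
For $x\ge x_0$, the bound $1-h(v)\le e^{-v}$ gives $\sigma(\log\ell)'(\sigma x)\le\sigma e^{-\sigma}\le x_0$. A symmetric bound holds for $x\le-x_0$. Thus $\operatorname{sgn}(x)V'(x)\ge|x|-x_0$ whenever $|x|\ge x_0$.

Let $D=(|X|-x_0)_+$. For integers $k\ge1$, integration by parts gives

$$
E(D^{2k})\le E\{\operatorname{sgn}(X)D^{2k-1}V'(X)\}=(2k-1)E\{D^{2k-2}\,\mathbb I(D>0)\}.
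$$

So the even moments of $D$ are at most those of a standard normal variable. Take $Z\sim N(0,1)$, with $X$, $Z$ and $T$ independent. Binomial expansion and comparison with a $\chi^2_2$ variable give

$$
E\{(D^2+Z^2)^{2K}\}\le2^{2K}(2K)!\le(2K+1)^{2K}.
$$

The variable $G=X+i(Z+T/\sigma)$ satisfies $|G|\le x_0+\pi/\sigma+(D^2+Z^2)^{1/2}$. By Minkowski's inequality, $E|G|^{4K}\le L^{4K}$.

The Hermite polynomial of degree $2K$ is $\mathrm{He}_{2K}(x)=E\{(x+iZ)^{2K}\}$. Put $\Theta=\exp\{(T^2-2iuT)/(2\sigma^2)\}$. Then

$$
\begin{aligned}
r(u)&=-C_K\sigma^{-2K}E(G^{2K}\Theta\mid u),\\
\sigma r'(u)&=-C_K\sigma^{-2K}E\{(2KG^{2K-1}-iTG^{2K}/\sigma)\,\Theta\mid u\}.
\end{aligned} \tag{A4}
$$

Since $|\Theta|\le e^{\pi^2/(2\sigma^2)}$, the first line gives $E_\ell|r|\le\epsilon_K$. By Jensen's and Minkowski's inequalities, the second gives

$$
\sigma\{E_\ell(r'^2)\}^{1/2}\le(2K/L+\pi/\sigma)\,\epsilon_K.
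$$

Finally, $2K/L\le(2K+1)^{1/2}$, so $2K/L+\pi/\sigma\le L-1$. ∎

By (A4), $r$ and $r'$ grow at most polynomially. This justifies the differentiations and interchanges of integrals below.

*Proof of Theorems 1 and 2.* By (A2), $P_K(Y)/P(Y)-1=E_\ell(r)$ with $\ell(u)=P(Y\mid u)$. Here $(\log\ell)'=\sum_l(y_l-h_l)$, so Lemma 2 gives Theorem 1.

Next, $\partial P(Y\mid u)/\partial\eta_j=(2y_j-1)\ell(u)$, where now

$$
\ell(u)=h_j(1-h_j)\prod_{l\ne j}h_l^{y_l}(1-h_l)^{1-y_l}.
$$

As $r$ does not depend on $\eta$, differentiating (A2) shows that the ratio of the two derivatives in Theorem 2 is $1+E_\ell(r)$. We have $(\log\ell)'=1-2h_j+\sum_{l\ne j}(y_l-h_l)$ and $-h_j\le1-2h_j\le1-h_j$. Hence Lemma 2 applies again. ∎

To see that the exponent is sharp, take $m=1$ and $\eta_1=\sigma t$. By (A4), $\sigma^{2K}r(\sigma x)\to-C_K\mathrm{He}_{2K}(x)$. Dominated convergence then gives
$$\sigma^{2K}\{H_K(\sigma t)-H(\sigma t)\}\to-C_K\Phi^{(2K)}(t),$$
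which is nonzero for all but finitely many $t$.

The next lemma compares the error in the score with the true information in the same direction. Its proof uses Hoeffding's covariance identity, in the manner of the asymmetric Brascamp–Lieb inequality of Menz & Otto (2013). From here on, $a$ denotes an arbitrary vector in $\mathbb R^m$, and $\|\cdot\|$ is the $L^2$ norm under the true model.

**Lemma 3.** *Let $\bar r(Y)=E\{r(u)\mid Y\}$. Then*

$$
\|a^{\mathrm T}\nabla\bar r\|^2\le\sigma^2\max_YE\{r'(u)^2\mid Y\}\;a^{\mathrm T}\mathcal Qa.
$$

*Proof.* We have $\partial\log P(Y)/\partial\eta_j=y_j-E(h_j\mid Y)$ and $\mathcal Q=-E\{\nabla^2\log P(Y)\}$. For $l\ne j$, it follows that
$$\mathcal Q_{jl}=-E\{\operatorname{cov}(h_j,h_l\mid Y)\}\le0,$$
because $h_j$ and $h_l$ both increase with $u$.

Integration by parts in (1) gives $\sum_l\partial\log P(Y)/\partial\eta_l=E(u\mid Y)/\sigma^2$. Differentiating in $\eta_j$ and taking expectations, we find that the $j$th row sum of $\mathcal Q$ is
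$$d_j=\sigma^{-2}E\{\operatorname{cov}(u,h_j\mid Y)\}.$$
Hence

$$
a^{\mathrm T}\mathcal Qa=\sum_jd_ja_j^2+\sum_{j<l}|\mathcal Q_{jl}|(a_j-a_l)^2\ge\sum_jd_ja_j^2. \tag{A5}
$$

Now fix $Y$, let $\varphi$ be the conditional density of $u$, and put
$$k_j(v)=\operatorname{cov}\{\mathbb I(u>v),h_j\mid Y\}\ge0.$$
By Fubini's theorem,

$$
\int k_j=\operatorname{cov}(u,h_j\mid Y),\qquad \int r'k_j=\operatorname{cov}\{r(u),h_j\mid Y\}=-\frac{\partial\bar r}{\partial\eta_j}.
$$

Since $\sum_jh_j=s-u/\sigma^2-\varphi'(u)/\varphi(u)$, we also have

$$
\sum_jk_j(v)=\varphi(v)-\sigma^{-2}\operatorname{cov}\{\mathbb I(u>v),u\mid Y\}\le\varphi(v).
$$

The Cauchy–Schwarz inequality now gives

$$
(a^{\mathrm T}\nabla\bar r)^2\le\Big(\sum_j\int r'^2k_j\Big)\Big(\sum_ja_j^2\int k_j\Big)\le E(r'^2\mid Y)\sum_ja_j^2\operatorname{cov}(u,h_j\mid Y).
$$

Average over $Y$ and apply (A5). ∎

*Proof of Theorem 3.* Put $\epsilon=\epsilon_K$ and $\epsilon'=(L-1)\epsilon_K$, so that $\epsilon+\epsilon'=\delta_K<1$. We have $P_K=(1+\bar r)P$ with $|\bar r|\le\epsilon$, and so $P_K>0$.

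Let $U_a=a^{\mathrm T}\nabla\log P(Y)$. Then $a^{\mathrm T}\mathcal Qa=\|U_a\|^2$ and

$$
a^{\mathrm T}\mathcal Q_Ka=\big\|(1+\bar r)^{1/2}U_a+(1+\bar r)^{-1/2}a^{\mathrm T}\nabla\bar r\big\|^2.
$$

Lemmas 2 and 3 give $\|a^{\mathrm T}\nabla\bar r\|\le\epsilon'\|U_a\|$. By the triangle inequality,

$$
(a^{\mathrm T}\mathcal Q_Ka)^{1/2}\ge\Big\{(1-\epsilon)^{1/2}-\frac{\epsilon'}{(1-\epsilon)^{1/2}}\Big\}\|U_a\|\ge(1-\delta_K)\|U_a\|
$$

and

$$
(a^{\mathrm T}\mathcal Q_Ka)^{1/2}\le\Big\{(1+\epsilon)^{1/2}+\frac{\epsilon'}{(1-\epsilon)^{1/2}}\Big\}\|U_a\|\le\frac{1+\epsilon'}{1-\epsilon}\|U_a\|\le\frac{\|U_a\|}{1-\delta_K}.
$$

Squaring completes the proof. ∎

*Proof of Corollary 1.* The inequalities of Theorem 3 pass to $M_K(\xi)$ and $M(\xi)$ for every design. Hence
$$(1-\delta)^{2p}|M(\xi)|\le|M_K(\xi)|\le(1-\delta)^{-2p}|M(\xi)|.$$
Apply the upper bound to the maximizer and the lower bound to an arbitrary competitor. For the Bayes efficiency, first take logarithms and prior expectations. ∎

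## Appendix 3: Proofs for Sections 5 and 6

Assumptions 1 and 2 hold throughout, and $\sigma\to\infty$. Note that $\eta_j=\sigma't(x_j)$, where $\sigma'=(\sigma^2+c^{-2})^{1/2}$.

**Lemma 4.** *Let the block, which may depend on $\sigma$, converge to $\zeta$, and let $t_1,\ldots,t_m$ refer to $\zeta$. For $a\in\mathbb R^m$, form $\bar a$ by averaging over each class of units tied in $\zeta$. Put $a^\circ=a-\bar a$ and $N(a)=\sum_j\phi(t_j)(a_j^\circ)^2$.*

*(i) The leading $2\times2$ submatrix of $\sigma^2F^{\mathrm T}\mathcal QF$ tends to $A(\zeta)$.*

*(ii) If $a_\sigma\to a$, then $\limsup\sigma\,a_\sigma^{\mathrm T}\mathcal Qa_\sigma\le\kappa_+N(a)$.*

*(iii) If the block equals $\zeta$ for all $\sigma$, then for all $a,b\in\mathbb R^m$,*

$$
\bar a^{\mathrm T}\mathcal Q\bar a=O(\sigma^{-2}),\qquad \bar b^{\mathrm T}\mathcal Qa^\circ=0,\qquad \liminf\sigma\,a^{\circ\mathrm T}\mathcal Qa^\circ\ge\kappa_-N(a).
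$$

*Proof.* Put $Z=u/\sigma$ and $\gamma_j=\partial\log P(Y\mid u)/\partial\eta_j$. Given $u$, the $\gamma_j$ are independent, with mean zero and variances $\omega(\eta_j+u)$. The marginal score is $U_a=E(\sum_ja_j\gamma_j\mid Y)$.

Let $k$ be a smooth function with bounded derivative. Since $\sum_j\gamma_j=\partial\log P(Y\mid u)/\partial u$, integration by parts gives

$$
E\Big\{k(Z)\sum_j\gamma_j\Bigm|Y\Big\}=\sigma^{-1}E\{Zk(Z)-k'(Z)\mid Y\}.
$$

Subtract this from $U_a$ and apply Jensen's inequality. With $z_j=(v-\eta_j)/\sigma$, we obtain

$$
\big\|U_a-\sigma^{-1}E\{Zk(Z)-k'(Z)\mid Y\}\big\|^2\le\frac1\sigma\sum_j\int\{a_j-k(z_j)\}^2\phi(z_j)\,\omega(v)\,dv. \tag{A6}
$$

*Part (i).* Take $a_j=\alpha_1+\alpha_2\eta_j/\sigma'$ and $k(z)=\alpha_1-\alpha_2z\sigma/\sigma'$. Then $a_j-k(z_j)=\alpha_2v/\sigma'$, so the right side of (A6) is $O(\sigma^{-3})$. Hence
$$\|\sigma U_a-E(S\mid Y)\|\to0,\qquad S=\alpha_1Z+\alpha_2(1-Z^2).$$

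Realize the responses as $y_j=\mathbb I(\eta_j+\sigma Z>V_j)$, where the $V_j$ have distribution function $h$ and are independent of each other and of $Z$. Almost surely, $Y\to Y^0$, where $y_j^0=\mathbb I(t_j+Z>0)$. Therefore

$$
\|E(S\mid Y)\|^2=\sum_y\frac{[E\{S\,\mathbb I(Y=y)\}]^2}{\operatorname{pr}(Y=y)}\to\|E(S\mid Y^0)\|^2.
$$

A term with $\operatorname{pr}(Y^0=y)=0$ causes no difficulty, since it is at most $E\{S^2\,\mathbb I(Y=y)\}$, which tends to zero.

The vector $Y^0$ records which interval $(\tau_i,\tau_{i+1})$ contains $-Z$. The integral of $S$ over that event is $(\alpha_1,\alpha_2)(\chi_{i+1}-\chi_i)$. So the limit is the quadratic form of $A(\zeta)$ at $(\alpha_1,\alpha_2)$.

*Part (ii).* Choose $k$ with compact support and equal to $\bar a_j$ near $-t_j$, for each $j$. Apply (A6) to $a_\sigma$. By dominated convergence, $\sigma$ times the right side tends to $\kappa_+N(a)$. The conditional expectation term on the left has norm $O(\sigma^{-1})$, which is negligible.

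*Part (iii).* With the same $k$, we have $k(-\eta_j/\sigma)=\bar a_j$ for large $\sigma$. Hence $|\bar a_j-k(z_j)|\le\sup|k'|\,|v|/\sigma$, and (A6) gives $\|U_{\bar a}\|=O(\sigma^{-1})$.

The matrix $\mathcal Q$ is invariant under permutations of tied units. Thus $\mathcal Q\bar b$ is constant on each class, and so is orthogonal to $a^\circ$.

Finally, $E(a^{\circ\mathrm T}Y\mid u)=0$. Dominated convergence gives

$$
\begin{aligned}
\sigma E(U_{a^\circ}\,a^{\circ\mathrm T}Y)&=\sigma\sum_j(a_j^\circ)^2E\{h'(\eta_j+u)\}\to N(a),\\
\sigma E\{(a^{\circ\mathrm T}Y)^2\}&=\sigma\sum_j(a_j^\circ)^2E\{h_j(1-h_j)\}\to N(a)/\kappa_-.
\end{aligned}
$$

The last assertion follows from the Cauchy–Schwarz inequality. ∎

*Proof of Theorem 4.* Let $\Sigma=\operatorname{diag}(\sigma,\sigma,\sigma^{1/2},\ldots,\sigma^{1/2})$, so that $|\Sigma M\Sigma|=\sigma^{p+2}|M|$.

Suppose first that $\xi_\sigma\to\xi$, meaning that the designs have a fixed number of blocks and that their weights and blocks converge. Weights may be zero. By Lemma 4(i) and (ii), the matrices $\Sigma M(\xi_\sigma)\Sigma$ are bounded. Each limit point has leading diagonal block $A(\xi)$ and trailing diagonal block at most $\kappa_+B(\xi)$. The determinant of a nonnegative definite matrix is at most the product of the determinants of its diagonal blocks. Therefore

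$$
\limsup\sigma^{p+2}|M(\xi_\sigma)|\le\kappa_+^{p-2}\Psi(\xi). \tag{A7}
$$

This includes the upper bound in (i).

Now fix $\xi$ and split each model matrix, column by column, as $F=\bar F+F^\circ$. By Lemma 4(iii), the cross terms vanish, so $M(\xi)=\bar M+M^\circ$ with $\bar M=O(\sigma^{-2})$. The first two columns of each $F^\circ$ are zero. Hence $\Sigma\bar M\Sigma\to\operatorname{diag}\{A(\xi),0\}$. Every limit point of $\Sigma M(\xi)\Sigma$ is therefore block diagonal, with leading block $A(\xi)$ and trailing block at least $\kappa_-B(\xi)$. This proves the lower bound in (i).

For (ii), consider the vectors $\alpha\in\mathbb R^p$ whose last $p-2$ coordinates lie in the kernel of $B(\xi)$. They form a subspace of dimension $p-d$, and $F^\circ\alpha=0$ in every support block. So $\alpha^{\mathrm T}M(\xi)\alpha=O(\sigma^{-2})$ on this subspace, while $M(\xi)=O(\sigma^{-1})$ overall. Hadamard's inequality, in an orthonormal basis adapted to the subspace, gives $|M(\xi)|=O(\sigma^{-2(p-d)-d})$.

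For (iii), compactness and Carathéodory's theorem provide locally $D$-optimal designs $\xi_\sigma$ with at most $p(p+1)/2+1$ blocks. Take a sequence of values of $\sigma$ along which $\sigma^{p+2}|M(\xi_\sigma)|$ tends to its upper limit, and then a subsequence along which $\xi_\sigma\to\xi$. By (A7), the upper limit is at most $\kappa_+^{p-2}\Psi(\xi)$.

For the logit link $\kappa_-=\kappa_+=1$, so comparison with (i) shows that $\Psi(\xi')\le\Psi(\xi)$ for every design $\xi'$. Since $\Psi$ does not depend on the link, it attains its maximum, and (iii) follows for every link. ∎

*Proof of Corollary 2.* By Theorem 4(i) and (iii), all limit points of $\sigma^{p+2}\sup_\xi|M(\xi)|$ lie between $\kappa_-^{p-2}\Psi^*$ and $\kappa_+^{p-2}\Psi^*$. The efficiency statements follow from Theorem 4(i) and (ii) on taking ratios. For the logit link, (A7) shows that any limit point $\xi$ of optimal designs has $\Psi(\xi)\ge\Psi^*$. ∎

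*Proof of Proposition 1.* Write $F=[1,X]$, and let $\widetilde M(\zeta)$ be the approximate information matrix obtained from (3). In the quasi-likelihood case, multiply its first row and column by $\sigma$. This does not change the optimal designs. With $b=\sigma^{-2}+1^{\mathrm T}W1$, the result is

$$
\widetilde M(\zeta)=\begin{pmatrix}1^{\mathrm T}W1/b&\sigma^{-1}1^{\mathrm T}WX/b\\ \sigma^{-1}X^{\mathrm T}W1/b&X^{\mathrm T}(W-W11^{\mathrm T}W/b)X\end{pmatrix}.
$$

In both cases, $\widetilde M(\zeta)$ is a smooth function of $\zeta$, the slopes and $\sigma^{-1}\in[0,1]$. When the slopes are zero, $W=wI$ for a constant $w>0$, and two facts then hold uniformly in $\sigma\ge1$.

First, let $\iota_1,\ldots,\iota_q$ be the coordinate vectors of $\mathbb R^q$. The design with equal weights on the blocks $(\iota_i,-\iota_i,0,\ldots,0)$ has a diagonal matrix $\widetilde M$, whose diagonal entries are bounded away from zero.

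Secondly, the second derivative of $\widetilde M(\zeta)$ in the $i$th coordinate of $x_j$ has just one nonzero entry, in diagonal position $i+1$. In the two cases that entry is, respectively, $2(w-w^2/b)\ge w$ and $2w\{R(\rho)^{-1}\}_{jj}>0$.

Now let the slopes be small, and let $\xi$ maximize $|\widetilde M(\xi)|$. The first fact, with uniform continuity, shows that the eigenvalues of $\widetilde M(\xi)$ are bounded away from zero and infinity. The second then shows that

$$
\zeta\mapsto\operatorname{tr}\{\widetilde M(\xi)^{-1}\widetilde M(\zeta)\}
$$

is strictly convex in each coordinate, provided that the slopes lie in a neighbourhood of zero that does not depend on $\sigma\ge1$.

This function is at most $p$ everywhere, since otherwise moving a little weight to $\zeta$ would increase the determinant. Its average under $\xi$ equals $p$. So every support block of $\xi$ maximizes it, and hence consists only of vertices.

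Let $\xi_0$ give equal weight to all $2^{qm}$ ordered blocks of vertices. Then $M(\xi)\preceq2^{qm}M(\xi_0)$. Distinct vertices have distinct predictors, so $B(\xi_0)=0$. Corollary 2(iii), with $p=q+1$ and $d=0$, completes the proof. ∎
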